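\documentclass[a4paper,11pt]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{mathpazo,booktabs,amsmath,amssymb,amsthm,hyperref}
\usepackage[margin=2cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\res}{res}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{Rank, Nullity and Convergence Rates in Two-Block Separable Convex Optimization with Linear Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
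\maketitle

\noindent\textbf{Abstract.} This paper studies how fast the Proximal AMA algorithm and its dynamical system converge on convex problems with constraint $Ax+Bz=b$ whose objective is strongly convex in $x$. The answer is governed by the number $m=\min\{\dim\ker B,\dim\ran B\}$. For $B\neq0$ with closed range, the worst-case error in $x$ at time $t$ has exact order $t^{-1/2}$ if $m=0$ and exact order $t^{-1/4}$ if $m=\infty$. In between it is $t^{-1/4-\Theta(1/m)}$, with constants independent of $m$. The standard exponent $1/4$ can therefore be improved in every finite dimension, whereas the exponent $1/2$ of the best iterate already fails for quadratic programs with four coupling constraints. The residual and the error in the function values are of order $1/t$ if $m=0$ and of order $1/\sqrt t$ otherwise. The main tool is a quantitative recurrence property of the trajectories. All results hold for the Proximal ADMM as well.

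\section{Introduction and preliminaries}

Evolution equations governed by monotone operators have long served as models for iterative methods in convex optimization (see \cite{brezis,ps}). In continuous and in discrete time one meets two speeds. The residual of a method of gradient type decays like $1/t$, while for a general averaged operator slow rotations limit the rate to $1/\sqrt t$ (see \cite{bl,dy16}). Primal-dual methods for problems which are strongly convex in only some of the variables lie between these two situations.

A basic method of this kind is Tseng's alternating minimization algorithm AMA \cite{tseng}. Bitterlich, Bo\c{t}, Csetnek and Wanka \cite{bbcw} equipped it with proximal terms, which can turn its second subproblem into a proximal step. Bitterlich, Csetnek and Wanka \cite{bcw} introduced the corresponding dynamical system and proved weak convergence to a saddle point. Their first open question asks which rates, for the trajectories and for the function values, result from the strong convexity. We take up this question for constant parameters, treating the system and the algorithm together.

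The problem under consideration is
\begin{equation}\label{problem}
\min_{x\in\HH,\,z\in\GG}\ \Phi(x,z):=f(x)+h_1(x)+g(z)+h_2(z)\quad\text{s.t.}\quad Ax+Bz=b.
\end{equation}
Here $\HH,\GG,\KK$ are real Hilbert spaces, $A:\HH\to\KK$ and $B:\GG\to\KK$ are nonzero bounded linear operators, and $b\in\KK$. The functions $f$ and $g$ are proper, convex and lower semicontinuous, and $f$ is $\sigma$-strongly convex with $\sigma>0$. Each $h_i$ is convex and has an $L_{h_i}$-Lipschitz gradient. The Lagrangian is $L(x,z,y)=\Phi(x,z)+\ip{y}{b-Ax-Bz}$.

We write $S_+(\GG)$ for the bounded self-adjoint positive semidefinite operators on $\GG$, and $\mathcal P_\alpha(\GG)$ for those $M$ with $M-\alpha\Id\in S_+(\GG)$. Further, $\|z\|_M^2=\ip{z}{Mz}$, and $\iota_S$ is the indicator function of a set $S$.

Fix $c>0$, $M_1\in S_+(\HH)$ and $M_2\in S_+(\GG)$. To $U=(x,z,y)$ we assign $\hat U=(\hat x,\hat z,\hat y)$ by
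\begin{equation}\label{map}
\begin{cases}
A^*y-M_1(\hat x-x)-\nabla h_1(x)\in\partial f(\hat x),\\
B^*\hat y-M_2(\hat z-z)-\nabla h_2(z)\in\partial g(\hat z),\\
\hat y=y+c(b-A\hat x-B\hat z).
\end{cases}
\end{equation}
The system of \cite{bcw} is $\dot U=\hat U-U$, and Proximal AMA is $U^{k+1}=\hat U^k$. We put
\[
m(B):=\min\{\dim\ker B,\ \dim\ran B\}\ \text{ if $\ran B$ is closed},\qquad m(B):=\infty\ \text{ otherwise}.
\]
For $B$ with closed range and $m=m(B)$ we obtain the following worst-case rates. They concern the current point of the trajectory, without averaging.

\begin{center}
\begin{tabular}{lccc}
\toprule
& residual, function values & \multicolumn{2}{c}{$\|x(t)-x^*\|$}\\
& (exact order) & upper bound & lower bound\\
\midrule
$m=0$ & $t^{-1}$ & $t^{-1/2}$ & $t^{-1/2}$\\[1mm]
$1\le m<\infty$ & $t^{-1/2}$ & $t^{-\frac14-\frac1{16m+12}}$ & $t^{-\min\{\frac12,\,\frac14+\frac3{4m}\}}$\\[1mm]
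$m=\infty$ & $t^{-1/2}$ & $t^{-1/4}$ & $t^{-1/4}$\\
\bottomrule
\end{tabular}
\end{center}

The upper bounds hold in Hilbert spaces of any dimension and require no error bound or compactness. The lower bounds hold for \emph{every} given $B$ and every admissible choice of $c$ and $M_2$. For finite $m\ge1$ we determine the order $1/m$ of the correction to the exponent $1/4$, but not its exact value.

Section 2 sets up a common notation for continuous and discrete time. Section 3 contains the energy estimates and the case $m=0$. Section 4 is the core of the paper. We show there that the inner product between the position at one time and the velocity at another is close to a kernel of rank $2m$. This forces the trajectory to have many almost periods, along which a large error would have to repeat itself. In Section 5 we construct trajectories which postpone their return for a long time, and we extend all results to the Proximal ADMM.

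Let us compare this with earlier work. The original AMA is a proximal gradient method for the dual problem, so that $\|x^k-x^*\|=O(k^{-1/2})$ for every $B$ (see \cite{bt,gosb}). For the relaxed Peaceman--Rachford and the forward-Douglas--Rachford methods with a strongly convex term, Davis and Yin \cite[Theorem 2.1]{dy17} and Davis \cite{davisfdr} bound the distance to the solution by $o(k^{-1/2})$ for the best iterate and by $o(k^{-1/4})$ for the last one. Whether the first rate extends to the whole sequence is left open in \cite{dy17}. For the methods considered here the answer is yes if $m=0$ and no if $m\ge4$.

Our Lemma \ref{general} is of this known type (see also \cite{davispd,dy16,hy}). The case $m=0$ is related to the $o(1/k)$ rates in \cite[Theorems 3.3 and 6.2]{dy17}, which are proved for the Douglas--Rachford method and ADMM with small step sizes. We borrow from there the idea of looking for a quantity which is both monotone and summable. Faster rates for modified algorithms are given in \cite{gosb,vp} and, for operators which are bounded below, in \cite{csr}.

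The recurrence argument is a quantitative relative of the theorem of Dafermos and Slemrod \cite{ds} that a contraction semigroup acts isometrically on its $\omega$-limit sets. Its covering step is familiar from the theory of approximately low rank matrices \cite{alon}. To our knowledge, the dependence of the exponent on $m(B)$ and the corresponding lower bounds are new.

\section{Solution concept, assumptions, examples}

Throughout, $\vartheta=0$ refers to the dynamical system and $\vartheta=1$ to the algorithm. With $\widetilde M_i:=M_i-\frac{1+\vartheta}{4}L_{h_i}\Id$, our standing assumption is the following.
\begin{itemize}
\item[(H)] $L$ has a saddle point $U^*=(x^*,z^*,y^*)$, we have $c\|A\|^2<2\sigma$, the operators $\widetilde M_1,\widetilde M_2$ are positive semidefinite, and $\widetilde M_2+cB^*B\in\mathcal P_\alpha(\GG)$ for some $\alpha>0$.
\end{itemize}
For constant parameters, (H) follows from the hypotheses of the convergence theorems in \cite{bcw} and \cite{bbcw}. The operators $\partial f+M_1$ and $\partial g+cB^*B+M_2$ are then maximally and strongly monotone. Hence $\Gamma(U):=\hat U-U$ is well defined and Lipschitz continuous.

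\begin{definition}
For $\vartheta=0$ let $\TT=[0,+\infty)$, with Lebesgue measure, and let $\varphi'$ be the derivative of $\varphi$. For $\vartheta=1$ let $\TT=\{0,1,2,\dots\}$, with counting measure, and let $\varphi'(t)=\varphi(t+1)-\varphi(t)$. Time intervals are understood as subsets of $\TT$, and $\int_s^t$ is the integral over $[s,t)$. A \emph{trajectory} is a solution $U=(x,z,y)$ of $U'=\Gamma(U)$ on $\TT$.
\end{definition}

Each starting point determines a unique trajectory, and $\hat U=U+U'$. For $\vartheta=0$ the map $U'$ is locally Lipschitz, and relations involving second derivatives are meant almost everywhere. For $\hat\varphi:=\varphi+\varphi'$ and any Hilbertian seminorm we have
\begin{equation}\label{rules}
2\ip{\hat\varphi}{\varphi'}=(\|\varphi\|^2)'+(2-\vartheta)\|\varphi'\|^2,\qquad
\|\hat\varphi\|^2=\|\varphi\|^2+(\|\varphi\|^2)'+(1-\vartheta)\|\varphi'\|^2.
\end{equation}
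We set $R:=\|U(0)-U^*\|$ and measure the violation of the optimality conditions at time $t$ by
\[
\res(t):=\|A\hat x+B\hat z-b\|+\dist\big(A^*y,\partial(f+h_1)(\hat x)\big)+\dist\big(B^*y,\partial(g+h_2)(\hat z)\big).
\]
Function values are taken at $(\hat x(t),\hat z(t))$, which always lies in the domain of $\Phi$. In discrete time this point is the next iterate.

The letter $C$ denotes positive constants which depend only on $\sigma,c,\alpha$, on a positive lower bound for $2\sigma-c\|A\|^2$, and on upper bounds for $\|B\|$, $\|M_i\|$, $L_{h_i}$. If $m(B)=\dim\ker B<\infty$, the constants in Theorems \ref{fast} and \ref{main} may also depend on a number $\beta>0$ with
\begin{equation}\label{beta}
\|Bz\|^2\ge\beta\dist(z,\ker B)^2\quad\forall z\in\GG.
\end{equation}
They never depend on $m(B)$ or on the dimensions of the spaces.

\begin{example}
We have $m(B)=0$ if and only if $B^*B\in\mathcal P_\beta(\GG)$ for some $\beta>0$. This is the second of the two alternative hypotheses in the convergence theorem of \cite{bcw}. The numerical example in \cite{bcw} has $m(B)=1$. In the deblurring problem of \cite{bbcw}, $B$ is the adjoint of the discrete gradient of an image with $n$ pixels, and $m(B)=n-1$. Both examples use $M_2=\tau^{-1}\Id-cB^*B$, for which $\hat z$ is obtained by one proximal step on $g$.
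\end{example}

\begin{remark}\label{normal}
In the proofs we use three normalizations. Replacing $(A,B,b,y)$ by $(\sqrt cA,\sqrt cB,\sqrt cb,y/\sqrt c)$, we get $c=1$. Next we subtract $\ip{A^*y^*}{\cdot}$ from $f$ and $\ip{B^*y^*}{\cdot}$ from $g$, translate the variables, and adjust additive constants. This gives $U^*=0$, $b=0$ and
\[
F_1:=f+h_1\ge F_1(0)=0,\qquad F_2:=g+h_2\ge F_2(0)=0,\qquad y'=-A\hat x-B\hat z.
\]
Finally, if $R>0$, replacing each $\varphi\in\{f,g,h_1,h_2\}$ by $R^{-2}\varphi(R\,\cdot)$ divides the trajectory by $R$ and preserves $\sigma$ and $L_{h_i}$. So we may assume $R=1$ when convenient.
\end{remark}

\section{Energy estimates and the case $m(B)=0$}

We begin by comparing two arbitrary trajectories. Let $P(x,z,y):=(x,Bz)$.

\begin{lemma}\label{contraction}
There is an inner product $(\cdot,\cdot)$ on $\HH\times\GG\times\KK$ whose norm satisfies $C^{-1}\|\cdot\|\le|\cdot|\le C\|\cdot\|$, such that the difference $W$ of any two trajectories fulfills
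\begin{equation}\label{two}
\|W'\|^2+\|PW\|^2\le-C(|W|^2)'.
\end{equation}
Moreover, $|(x,z,y)|^2-\|z\|_{M_2}^2-\|y\|^2$ is a quadratic form in $(x,Bz)$ of norm at most $C$.
\end{lemma}

\begin{proof}
In this proof $W=(x,z,y)$ denotes the difference. By the Baillon--Haddad theorem \cite{bc}, the difference $u$ of the two values of $\nabla h_1$ satisfies $\|u\|^2\le L_{h_1}\ip{u}{x}$. Hence $-\ip{u}{\hat x}\le\frac14L_{h_1}\|x'\|^2$, and likewise for $h_2$. The strong monotonicity of $\partial f$ and the monotonicity of $\partial g$ now yield
\[
\sigma\|\hat x\|^2\le\ip{y}{A\hat x}+\ip{\hat y}{B\hat z}-\ip{M_1x'}{\hat x}-\ip{M_2z'}{\hat z}+\tfrac14L_{h_1}\|x'\|^2+\tfrac14L_{h_2}\|z'\|^2.
\]
The first two terms on the right add up to $-\ip{\hat y}{y'}-\ip{y'}{A\hat x}$. With $V:=\|x\|_{M_1}^2+\|z\|_{M_2}^2+\|y\|^2$, we obtain from \eqref{rules}
\[
V'+(2-\vartheta)\big(\|x'\|^2_{\widetilde M_1}+\|z'\|^2_{\widetilde M_2}+\|y'\|^2\big)+2\ip{y'}{A\hat x}+2\sigma\|\hat x\|^2\le0.
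\]
Since $\|y'\|^2+2\ip{y'}{A\hat x}=\|B\hat z\|^2-\|A\hat x\|^2$, it follows that
\[
V'+\|z'\|^2_{\widetilde M_2}+2\mu\|P\hat W\|^2\le0,\qquad \mu:=\tfrac12\min\{1,2\sigma-\|A\|^2\}.
\]
Define $|W|^2:=V+\mu\|PW\|^2$, which gives an equivalent norm by (H). By \eqref{rules} we have $(\|PW\|^2)'\le\|P\hat W\|^2-\|PW\|^2$, so that
\begin{equation}\label{diss}
(|W|^2)'+\|z'\|^2_{\widetilde M_2}+\mu\big(\|P\hat W\|^2+\|PW\|^2\big)\le0.
\end{equation}
The last term controls $\|x'\|^2$, $\|Bz'\|^2$ and $\|y'\|^2$. Together with $\alpha\|z'\|^2\le\|z'\|^2_{\widetilde M_2}+\|Bz'\|^2$, this proves \eqref{two}.
\end{proof}

From now on $U=(x,z,y)$ is a fixed trajectory, and
\[
p:=PU,\qquad d:=-(|U|^2)'.
\]
Comparing $U$ with the stationary trajectory $0$, we find that $|U|$ is nonincreasing and
\begin{equation}\label{e0}
\|U'\|^2+\|p\|^2\le Cd,\qquad\int_0^\infty d\le CR^2,\qquad d\le CR\|U'\|.
\end{equation}
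Comparing it with its shift by $q\in\TT$, we find that $t\mapsto|U(t+q)-U(t)|$ is nonincreasing and
\begin{equation}\label{eq}
\int_s^\infty\|p(t+q)-p(t)\|^2\,dt\le C|U(s+q)-U(s)|^2\quad\forall s\in\TT.
\end{equation}
Finally, in \eqref{two} for $W=U(\cdot+q)-U$ we take $q=1$ if $\vartheta=1$, and we divide by $q^2$ and let $q\downarrow0$ if $\vartheta=0$. This shows that $|U'|$ is nonincreasing and
\begin{equation}\label{e1}
\|U''\|^2+\|p'\|^2\le-C(|U'|^2)',\qquad\int_t^\infty\|p'\|^2\le C|U'(t)|^2.
\end{equation}

The next lemma uses that the operators are subdifferentials, and not merely monotone. Put $\zeta_1:=A^*y-M_1x'$ and $\zeta_2:=B^*\hat y-M_2z'$, and define on $\TT^2$ the kernels
\begin{gather*}
G_1(t,s):=\ip{\zeta_1(t)}{\hat x(s)},\qquad G_2(t,s):=\ip{\zeta_2(t)}{\hat z(s)},\qquad K(t,s):=(U(t),U'(s)),\\
X(t,s):=\ip{y(t)}{B\hat z(s)},\qquad Y(t,s):=\ip{y(t)}{y'(s)},\qquad Z(t,s):=\ip{z(t)}{M_2z'(s)}.
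\end{gather*}
We write $k^\top(t,s):=k(s,t)$, and $k_1\doteq k_2$ if $|k_1(t,s)-k_2(t,s)|\le C(d(t)+d(s))$ for all $t,s$.

\begin{lemma}\label{kernels}
We have
\begin{equation}\label{ids}
G_1\doteq-Y-X,\qquad G_2\doteq X-Z^\top,\qquad K\doteq Y+Z.
\end{equation}
Furthermore, $0\le F_1(\hat x)+F_2(\hat z)\le Cd$ and
\begin{equation}\label{onesided}
G_i(t,s)\le C(d(t)+d(s))\quad\forall t,s\in\TT,\ i=1,2.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{e0}, the vectors $U'$, $x$, $\hat x$, $Bz$, $B\hat z$ and $\zeta_1-A^*y$ have norm at most $C\sqrt d$. Every bounded bilinear expression in two of them, taken at the times $t$ and $s$, is therefore $\doteq0$. Now \eqref{ids} follows from $A\hat x=-y'-B\hat z$ and the last assertion of Lemma \ref{contraction}.

We add the subgradient inequality for $f$ at $\hat x$, the gradient inequality for $h_1$ at $x$, and the descent lemma for $h_1$. This gives, for all $u\in\HH$,
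\[
F_1(\hat x(t))+\ip{\zeta_1(t)}{u}\le F_1(u)+D_1(t),\qquad D_1(t):=G_1(t,t)+\tfrac12L_{h_1}\|x'(t)\|^2.
\]
The choice $u=0$ yields $0\le F_1(\hat x)\le D_1$. The choice $u=\hat x(s)$ then yields $G_1(t,s)\le D_1(t)+D_1(s)$. The same holds in the second block, with the analogous function $D_2$. By \eqref{ids} on the diagonal and $2K(t,t)=-d(t)-\vartheta|U'(t)|^2$, we have $D_1+D_2\le Cd$. Both summands are nonnegative, and the claims follow.
\end{proof}

\begin{lemma}\label{general}
For every $B$ we have $\|U'(t)\|\le CRt^{-1/2}$ for $t\ge1$, and $\|U'(t)\|=o(t^{-1/2})$. Moreover, for all $t\in\TT$,
\begin{gather*}
\res(t)\le C\|U'(t)\|,\qquad|\Phi(\hat x(t),\hat z(t))-\Phi(x^*,z^*)|\le C(R+\|y^*\|)\|U'(t)\|,\\
\|x(t)-x^*\|^2+\|Bz(t)-Bz^*\|^2\le CR\|U'(t)\|.
\end{gather*}
\end{lemma}

\begin{proof}
The first statement holds because $|U'|^2$ is nonincreasing and has integral at most $CR^2$. The bound for $\res$ follows from \eqref{map} and the Lipschitz continuity of $\nabla h_i$. The error in the original objective is the sum of the normalized value $F_1(\hat x)+F_2(\hat z)$ and of $\ip{y^*}{A\hat x+B\hat z-b}$, so Lemma \ref{kernels} and \eqref{e0} apply. Finally, since $\liminf_{s\to\infty}\|p(s)\|=0$, \eqref{e0} and \eqref{e1} give
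\[
\|p(t)\|^2\le2\int_t^\infty\|p\|\|p'\|\le CR|U'(t)|.\qedhere
\]
\end{proof}

In particular, $\|x(t)-x^*\|=o(t^{-1/4})$ for every $B$. If $B$ is bounded below, all these exponents double.

\begin{theorem}\label{fast}
Assume (H) and $m(B)=0$. Then, for all $t\ge1$,
\begin{gather*}
\res(t)\le\frac{CR}{t},\qquad|\Phi(\hat x(t),\hat z(t))-\Phi(x^*,z^*)|\le\frac{CR(R+\|y^*\|)}{t},\\
\|x(t)-x^*\|+\|z(t)-z^*\|\le\frac{CR}{\sqrt t}.
\end{gather*}
The three quantities are $o(1/t)$, $o(1/t)$ and $o(1/\sqrt t)$, respectively, and the primal trajectory $(x,z)$ has finite length.
\end{theorem}

\begin{proof}
Let $v:=(x,z)$. By \eqref{beta} we have $\|v\|\le C\|p\|$ and $\|v'\|\le C\|p'\|$. Consider
\[
\Lambda(t):=L(\hat v(t),y(t))=F_1(\hat x(t))+F_2(\hat z(t))+Y(t,t).
\]
In the present case $Z\doteq0$, hence $Y\doteq K$, and Lemma \ref{kernels} gives $|\Lambda|\le Cd$.

By the bound for $\res$, the convex function $L(\cdot,y(t))$ has a subgradient $\chi(t)$ at $\hat v(t)$ with $\|\chi\|\le C\|U'\|$. Changing first the primal and then the dual argument of $L$, we obtain
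\[
\Lambda(s)-\Lambda(t)\ge\ip{\chi(t)}{\hat v(s)-\hat v(t)}+\ip{y(s)-y(t)}{y'(s)}\quad\forall s,t\in\TT.
\]
For $\vartheta=0$, exchanging $s$ and $t$ shows that $\Lambda$ is locally Lipschitz. With $J:=\|U''\|^2+\|p'\|^2$ we get in both cases
\[
\Lambda'\ge\ip{\chi}{v'+v''}+\ip{y'}{y'+\vartheta y''}\ge\|y'\|^2-C\|U'\|\sqrt J\ge\tfrac12\|U'\|^2-CJ,
\]
where we used $\|v'\|^2\le CJ$.

By \eqref{e1}, for a sufficiently large constant $C_1$ the energy $\mathcal E:=C_1|U'|^2-\Lambda$ satisfies
\[
\mathcal E'\le-\tfrac12\|U'\|^2,\qquad|\mathcal E|\le Cd.
\]
Thus $\mathcal E$ is nonincreasing and integrable. Consequently $0\le t\mathcal E(t)\le CR^2$ and $t\mathcal E(t)\to0$. For $t\ge2$ it follows that
\[
\tfrac t2|U'(t)|^2\le\int_{\lfloor t/2\rfloor}^t|U'|^2\le C\mathcal E(\lfloor t/2\rfloor).
\]
Hence $\|U'(t)\|\le CR/t$ for $t\ge1$, and $\|U'(t)\|=o(1/t)$. Lemma \ref{general} now gives the rates.

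By \eqref{e1} and the Cauchy--Schwarz inequality, $\int_t^{2t}\|v'\|\le C\sqrt t\,|U'(t)|\le CRt^{-1/2}$. Summing over $t=2^k$ shows that the length is finite.
\end{proof}

\section{Recurrence and convergence rates of the trajectories}

In this section $1\le m:=m(B)<\infty$, and in the proofs $R=1$. Two preparatory results precede the main estimate.

\begin{definition}
A continuous kernel $k$ on $\TT^2$ is called \emph{negligible} if
\[
\int_0^\infty\big(|k(t,t+q)|+|k(t+q,t)|\big)\,dt\le C\quad\forall q\in\TT.
\]
It has \emph{rank at most $n$} if it is a sum of $n$ products $\varphi(t)\psi(s)$ of continuous functions.
\end{definition}

Transposes and sums of negligible kernels are negligible. By \eqref{e0}, so is every continuous kernel $k\doteq0$.

\begin{lemma}\label{lowrank}
The kernel $K(t,s)=(U(t),U'(s))$ is the sum of a kernel of rank at most $2m$ and a negligible kernel.
\end{lemma}

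\begin{proof}
We first show that $G_1$ and $G_2$ are negligible. By \eqref{ids},
\[
G:=G_1+G_2+G_1^\top+G_2^\top\doteq-K-K^\top.
\]
For fixed $q$ we have
\[
(U,U(\cdot+q))'(t)=(K+K^\top)(t,t+q)+\vartheta(U'(t),U'(t+q)).
\]
Since $U$ is bounded, \eqref{e0} implies $\big|\int_0^TG(t,t+q)\,dt\big|\le C$ for all $T$ and $q$. By \eqref{onesided}, the positive part of each of the four summands of $G(t,t+q)$ has integral at most $C$. The identity $|r|=2r_+-r$ then bounds the sum of the integrals of their absolute values, which proves the claim.

By \eqref{ids}, it follows that $Y+X$ and $X-Z^\top$ are negligible. Therefore both
\[
K-(X^\top-X)\qquad\text{and}\qquad K-(Z-Z^\top)
\]
are negligible. If $m=\dim\ran B$, then $X$ has rank at most $m$, and we use the first expression. If $m=\dim\ker B$, let $\Pi$ be the orthogonal projection onto $\ker B$. By \eqref{beta}, $\|z-\Pi z\|\le C\sqrt d$, so that $Z(t,s)\doteq\ip{\Pi z(t)}{M_2z'(s)}$. The latter kernel has rank at most $m$, and we use the second expression.
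\end{proof}

The trajectory itself need not be relatively compact. Nevertheless, Lemma \ref{lowrank} is enough to produce many almost periods.

\begin{lemma}\label{periods}
There is a constant $C_0\ge1$, of the same type as $C$, with the following property. Let $T\in\TT$, let $H$ be an integer with $1\le H\le T$, and put $\eta:=H/T$. Then there is a set $Q\subseteq[0,H]$ of measure at least $\frac H2(\eta/C_0)^{2m}$ such that
\[
|U(T+q)-U(T)|^2\le C\eta\quad\forall q\in Q.
\]
\end{lemma}

\begin{proof}
Write $K=k+e$, where $k$ has rank at most $2m$ and $e$ is negligible. The interval $[0,T)$ contains at least $T/(2H)$ disjoint intervals of the form $[iH,(i+1)H)$. Their Cartesian squares lie in the strip $|t-s|<H$, on which the integral of $|e|$ is at most $CH$. So one of these intervals, say $I=[t_0,t_0+H)$, satisfies $\iint_{I\times I}|e|\le C\eta H$. By Markov's inequality there is a set $S\subseteq I$ of measure at least $H/2$ with
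\[
\int_I|e(t,s)|\,ds\le C\eta\quad\forall t\in S.
\]

For $t\in S$ consider the following functions of $r\in I$:
\[
\varphi_t(r):=(U(t),U(r)-U(t_0))=\int_{t_0}^rK(t,s)\,ds,\qquad\psi_t(r):=\int_{t_0}^rk(t,s)\,ds.
\]
In the supremum norm on $I$ we have $\|\varphi_t\|_\infty\le C$ and $\|\varphi_t-\psi_t\|_\infty\le C\eta$. All $\psi_t$ thus lie in a ball of radius $C$ in one normed space of dimension at most $2m$. By comparison of volumes, this ball is covered by at most $(1+2C/\eta)^{2m}\le(C_0/\eta)^{2m}$ balls of radius $\eta$.

Since $t\mapsto\psi_t$ is continuous, we obtain a measurable set $S_0\subseteq S$ of measure at least $\frac H2(\eta/C_0)^{2m}$ on which $\|\psi_t-\psi_s\|_\infty\le2\eta$. For $t,s\in S_0$ this gives
\[
|U(t)-U(s)|^2=(\varphi_t-\varphi_s)(t)-(\varphi_t-\varphi_s)(s)\le C\eta.
\]
By continuity the inequality persists for $s=s_0:=\inf S_0$. Put $Q:=S_0-s_0$. As $s_0\le T$ and $t\mapsto|U(t+q)-U(t)|$ is nonincreasing, the assertion follows.
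\end{proof}

We can now prove the main upper bound.

\begin{theorem}\label{main}
Assume (H) and $1\le m=m(B)<\infty$. Then every trajectory of the dynamical system or of the algorithm satisfies
\[
\|x(T)-x^*\|+\|Bz(T)-Bz^*\|\le CR\,T^{-\frac14-\frac1{16m+12}}\quad\forall T\ge1,
\]
with a constant $C$ independent of $m$.
\end{theorem}

\begin{proof}
Let $\eta_0:=C_0T^{-1/(4m+3)}$. If $\eta_0>1/2$, then $T^{-1/(16m+12)}\ge(2C_0)^{-1/4}$, and the claim follows from Lemma \ref{general}.

Otherwise we apply Lemma \ref{periods} with $H:=\lceil\eta_0T\rceil$, so that $\eta_0\le\eta\le2\eta_0\le1$. Put $\ell:=\lceil\sqrt H\rceil$. For $t\in[T,T+\ell)$, \eqref{e1} and Lemma \ref{general} give
\[
\|p(T)-p(t)\|^2\le\ell\int_T^\infty\|p'\|^2\le\frac{C\ell}{T}.
\]
For such $t$ and for $q\in Q$ we thus have
\[
\|p(T)\|^2\le\frac{C\ell}{T}+3\|p(t+q)-p(t)\|^2+3\|p(t+q)\|^2.
\]
We average over $t\in[T,T+\ell)$ and $q\in Q$. In the second term we integrate first in $t$ and use \eqref{eq}. In the third we integrate first in $q$ and use \eqref{e0}. The result is
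\[
\|p(T)\|^2\le C\left(\frac\ell T+\frac\eta\ell+\frac1H\Big(\frac{C_0}{\eta}\Big)^{2m}\right)
\le C\left(\sqrt{\frac{\eta_0}T}+\frac1T\Big(\frac{C_0}{\eta_0}\Big)^{2m+1}\right).
\]
By the choice of $\eta_0$, both terms are at most $CT^{-\frac12-\frac1{8m+6}}$.
\end{proof}

\section{Lower bounds and the Proximal ADMM}

We fix arbitrary $\sigma,c>0$, $B\ne0$ and $M_2\in S_+(\GG)$ with $M_2+cB^*B\in\mathcal P_\alpha(\GG)$. By an \emph{instance} we mean a problem \eqref{problem} with these data and with $h_1=h_2=0$, $b=0$, $M_1=0$ and $c\|A\|^2\le\sigma$, together with a saddle point and a different starting point. Every instance satisfies (H).

As before we take $c=1$, and we write $\ip{z}{u}_\circ:=\ip{z}{(M_2+B^*B)u}$. The first lemma shows that $B$ has room for $m(B)$ independent slow oscillations.

\begin{lemma}\label{embed}
For every integer $1\le n\le m(B)$ there is $\omega_0>0$ with the following property. Given $\omega_1,\dots,\omega_n\in(0,\omega_0]$, there are orthonormal vectors $u_1,\dots,u_n$ in $(\GG,\ip\cdot\cdot_\circ)$ and $e_1,\dots,e_n$ in $\KK$ with $Bu_j=\omega_je_j$. If $\ran B$ is closed, $\omega_0$ does not depend on $n$.
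\end{lemma}

\begin{proof}
In this proof, orthogonality and adjoints refer to $\ip\cdot\cdot_\circ$. It suffices to find $2n$ orthonormal vectors $u_j^\pm$ with mutually orthogonal images and $\|Bu_j^-\|\le\omega_j\le\|Bu_j^+\|$. Indeed, the span of $u_j^+$ and $u_j^-$ then contains a unit vector $u_j$ with $\|Bu_j\|=\omega_j$.

If $\ran B$ is closed, let $\omega_0>0$ be the infimum of $\|B\cdot\|$ on the unit sphere of $(\ker B)^\perp$. We take the $u_j^-$ in $\ker B$. For the $u_j^+$ we take an orthonormal basis of an $n$-dimensional subspace of $(\ker B)^\perp$ which diagonalizes the form $\|B\cdot\|^2$.

If $\ran B$ is not closed, the spectrum of $B^*B$ accumulates at $0$. We take the $u_j^+$ from the spectral subspaces of $n$ disjoint compact intervals in $(0,+\infty)$, and let $\omega_0^2$ be the smallest endpoint. The $u_j^-$ are taken from $n$ disjoint spectral intervals in $(0,\min_j\omega_j^2)$.
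\end{proof}

Let $g$ be the indicator function of the span of some of the $u_j$, and let $z(0)$ lie in this span. Then $z(t)=\sum z_j(t)u_j$ stays there. With $y_j:=\ip{y}{e_j}$ and $\phi_j:=\ip{A\hat x}{e_j}$, the last two lines of \eqref{map} read, for the indices in question,
\[
z_j'=\omega_j(y_j-\phi_j-\omega_jz_j),\qquad y_j'=-\phi_j-\omega_j(z_j+z_j').
\]
Write $\omega_j=\sin\theta_j$ with $\theta_j\in(0,\pi/4]$, and set $w_j:=y_j+iz_j\cos\theta_j$. These equations become
\begin{equation}\label{osc}
w_j'=\lambda_jw_j-(1+\lambda_j)\phi_j,\qquad\lambda_j:=ie^{i\theta_j}\sin\theta_j,\qquad1+\lambda_j=e^{i\theta_j}\cos\theta_j.
\end{equation}
For $\phi_j=0$ the solutions are the multiples of $e^{(-\delta_j+i\nu_j)t}$, where
\[
(\delta_j,\nu_j)=(\sin^2\theta_j,\ \sin\theta_j\cos\theta_j)\ \text{ if }\vartheta=0,\qquad(\delta_j,\nu_j)=(-\log\cos\theta_j,\ \theta_j)\ \text{ if }\vartheta=1.
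\]
In both cases every frequency $0<\nu_j\le\min\{1/4,\omega_0/2\}$ can be prescribed, and then
\begin{equation}\label{freq}
\nu_j/2\le\omega_j\le2\nu_j,\qquad0\le\delta_j\le2\nu_j^2.
\end{equation}
Next we choose frequencies whose phases take a long time to realign.

\begin{lemma}\label{phases}
Let $n\ge2$, $N:=n-1$, $T\ge1$ and $\varepsilon:=\frac1{17}T^{-1/(2n)}$. There are $\xi_1,\dots,\xi_N\in[\frac12,1]$ such that
\[
\frac1N\sum_{j=1}^N(1-\cos\xi_jr)\ge\frac{\varepsilon^2}{25}\quad\text{for all real $r$ with }\ \varepsilon\le r\le\varepsilon^2\sqrt T.
\]
\end{lemma}

\begin{proof}
The left-hand side equals $2\Sigma(r)^2$, where $\Sigma(r):=(\frac1N\sum_j\sin^2(\xi_jr/2))^{1/2}$ is $\frac12$-Lipschitz. It suffices to achieve $\Sigma\ge\varepsilon/7$. For $\varepsilon\le r\le\pi$ this holds for any choice of the $\xi_j$, since $\sin u\ge2u/\pi$ on $[0,\pi/2]$.

Choose the $\xi_j$ independently and uniformly at random. For $r\ge\pi$, the density of $\xi_jr/2$ modulo $\pi$ is at most $\frac4r(\frac r{4\pi}+1)<2$. Hence
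\[
\mathbb E\exp\big(-\varepsilon^{-2}\sin^2(\xi_jr/2)\big)\le2\int_\R e^{-4u^2/(\pi\varepsilon)^2}du=\pi^{3/2}\varepsilon.
\]
By Markov's inequality, $\Sigma(r)\le\varepsilon$ has probability at most $(e\pi^{3/2}\varepsilon)^N\le(17\varepsilon)^N$.

There are at most $\varepsilon\sqrt T$ points $\pi+k\varepsilon\le\varepsilon^2\sqrt T$ with $k=0,1,\dots$, and $\varepsilon\sqrt T(17\varepsilon)^N=1/17$. So for some choice of the $\xi_j$ we have $\Sigma>\varepsilon$ at all these points. The Lipschitz bound gives $\Sigma\ge\varepsilon/2$ for $\pi\le r\le\varepsilon^2\sqrt T$.
\end{proof}

\begin{theorem}\label{lower}
For every sufficiently large $T\in\TT$ the following hold.
\begin{enumerate}
\item[(i)] There is an instance with $\res(T)\ge C^{-1}RT^{-1}$ and $\|x(T)-x^*\|\ge C^{-1}RT^{-1/2}$.
\item[(ii)] If $m(B)\ge1$, there is an instance with $\res(T)\ge C^{-1}RT^{-1/2}$.
\item[(iii)] If $n$ is a given integer with $4\le n\le m(B)$, there is an instance with $\HH=\R^2$ and
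\[
\|x(T)-x^*\|\ge C^{-1}R\,T^{-\frac14-\frac3{4n}}.
\]
\end{enumerate}
In (i) and (ii) one can also arrange that $R+\|y^*\|\le C$ and that the error in the function values is at least $C^{-1}T^{-1}$ and $C^{-1}T^{-1/2}$, respectively. The constant $C$ does not depend on $n$. If $\ran B$ is closed, neither does the threshold for $T$.
\end{theorem}

\begin{proof}
In all three constructions the origin is a saddle point and $C^{-1}\le R\le C$.

(i) Let $e_1\in\KK$ be a unit vector, and take $\HH=\R$, $f(x)=\frac\sigma2x^2$, $g=\iota_{\{0\}}$ and $Ax=\sqrt{\sigma/T}\,xe_1$. Start from $(1/\sqrt{\sigma T},0,e_1)$. Then $\hat x=y_1/\sqrt{\sigma T}$ and $y_1'=-y_1/T$, so that $y_1(T)\ge1/4$ for $T\ge2$. As $\hat x$ decreases and $x(0)=\hat x(0)$, we have $x\ge\hat x$. Since $\res\ge\|y'\|$, both bounds follow.

(ii) Take $\HH$ and $A$ as in (i), $f=\iota_{\{0\}}$, $g=\iota_{\R u_1}$, $x(0)=0$ and $\nu_1=1/(4\sqrt T)$. Then $\phi_1=0$. Choose $w_1(0)$ of modulus one such that $w_1'(T)$ is real. By \eqref{freq},
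\[
\res(T)\ge|y_1'(T)|=\omega_1e^{-\delta_1T}\ge C^{-1}T^{-1/2}.
\]

In both examples we may add $\ip{e_1}{A\cdot}$ to $f$ and $\ip{e_1}{B\cdot}$ to $g$, and translate $y$ and $y^*$ by $e_1$. The error in the function values at time $T$ is then at least $|y_1'(T)|$.

(iii) The idea is to let $N=n-1$ oscillations come into phase exactly at time $T$. A sign constraint in $f$ hides them from the strongly convex block until then. A slow drift in the direction $e_n$ compensates for their damping.

\emph{Step 1: the unperturbed motion.} Take $\varepsilon$ and $\xi_j$ from Lemma \ref{phases}, and set $\nu_j:=\xi_j/(4\sqrt T)$ for $j\le N$. Apply Lemma \ref{embed} with the corresponding $\omega_1,\dots,\omega_N$ and any admissible $\omega_n$. Let $g$ be the indicator function of the span of $u_1,\dots,u_N$. Define
\[
\bar w_j(t):=N^{-1/2}e^{(\delta_j-i\nu_j)(T-t)}\quad(j\le N),\qquad\bar y_n(t):=-\tfrac12e^{\delta_n(T-t)},
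\]
where $\delta_n\in[1/T,2/T]$ is determined by $\bar y_n'=-\bar y_n/T$. Put
\[
a:=e_n+N^{-1/2}\sum_{j\le N}e_j,\qquad\psi:=\bar y_n+N^{-1/2}\sum_{j\le N}\operatorname{Re}\bar w_j.
\]
Thus $\|a\|^2=2$ and $\psi(T)=\frac12$. For $0\le s\le T$ we have $e^{\delta_ns}-1\ge s/T$, while \eqref{freq} gives $e^{\delta_js}-1\le s/(4T)$ for $j\le N$. Therefore
\[
\frac12-\psi(T-s)=\frac{e^{\delta_ns}-1}2+\frac1N\sum_{j\le N}(1-e^{\delta_js}\cos\nu_js)\ge\frac s{4T}+\frac1N\sum_{j\le N}(1-\cos\nu_js).
\]
For $4\varepsilon\sqrt T\le s\le4\varepsilon^2T$ the last term is at least $\varepsilon^2/25$. For $s\ge4\varepsilon^2T$ we have $s/(4T)\ge\varepsilon^2$. With
\[
\Delta:=\varepsilon^2/50,\qquad\varrho:=\tfrac12-\Delta,\qquad\ell:=\lceil4\varepsilon\sqrt T\rceil,
\]
we conclude that
\begin{equation}\label{record}
\psi\le\varrho-\Delta\ \text{ on }[0,T-\ell],\qquad\psi\le\psi(T)=\varrho+\Delta\ \text{ on }[0,T].
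\end{equation}

\emph{Step 2: the instance.} Let $\gamma:=1/(6\ell)$, $\HH=\R^2$ and
\[
f(x):=\frac\sigma2\|x\|^2+\sqrt{\sigma\gamma}\,\varrho\,x_2+\iota_{[0,+\infty)}(x_2),\qquad Ax:=\sqrt{\sigma/T}\,x_1e_n+\sqrt{\sigma\gamma}\,x_2a.
\]
Then $\|A\|^2\le\sigma(1/T+2\gamma)\le\sigma$. The origin minimizes $f$ and $g$, so it is a saddle point. We start from $x(0)=0$ and from those $z(0)\in\operatorname{dom}g$ and $y(0)\in\operatorname{span}\{e_1,\dots,e_n\}$ for which $w_j(0)=\bar w_j(0)$ and $y_n(0)=\bar y_n(0)$. The first line of \eqref{map} gives
\begin{equation}\label{force}
\hat x_2=\sqrt{\gamma/\sigma}\,(\ip ay-\varrho)_+,\qquad A\hat x=\frac{y_n}Te_n+\gamma(\ip ay-\varrho)_+\,a.
\end{equation}

\emph{Step 3: comparison.} By \eqref{osc} and $y_n'=-\phi_n$, the vector $(w_1,\dots,w_N,y_n)$ solves the same diagonal linear system as $(\bar w_1,\dots,\bar w_N,\bar y_n)$, with a forcing term of norm at most $\sqrt2\gamma(\ip ay-\varrho)_+$. The propagator of this system is nonexpansive. By variation of constants, $E:=|\ip ay-\psi|$ therefore satisfies
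\begin{equation}\label{gronwall}
E(t)\le E_0+2\gamma\int_0^t(\psi+E-\varrho)_+\quad\forall t\in[0,T]
\end{equation}
with $E_0=0$. For later use we only assume $0\le E_0\le\Delta/6$.

On $[0,T-\ell]$ the integrand is at most $(E-E_0)_+$ by \eqref{record}. Gronwall's lemma shows that it vanishes there. Hence $\max_{[0,T]}E\le E_0+\frac13(\Delta+\max_{[0,T]}E)$, which gives $E(T)\le\frac34\Delta$.

For $T$ larger than an absolute constant we have $\ell\le8\varepsilon\sqrt T$. By \eqref{record} and \eqref{force},
\[
\hat x_2(T)\ge\frac\Delta4\sqrt{\frac\gamma\sigma}\ge C^{-1}\varepsilon^{3/2}T^{-1/4}\ge C^{-1}T^{-\frac14-\frac3{4n}}.
\]
Finally, $\|\hat x(T)-x(T)\|\le CT^{-1/2}$ by Lemma \ref{general}, whereas $\frac14+\frac3{4n}\le\frac7{16}$. For large $T$ the lower bound thus passes from $\hat x(T)$ to $x(T)$. The threshold for $T$ depends on $n$ only through $\omega_0$.
\end{proof}

\begin{corollary}\label{threshold}
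Let $\ran B$ be closed and $4\le m=m(B)\le\infty$. Let $\mathcal W(T)$ be the supremum of $\|x(T)-x^*\|/R$ over all instances. For all sufficiently large $T$,
\[
C^{-1}\exp\Big(-\frac{3\log T}{4m}\Big)\le T^{1/4}\,\mathcal W(T)\le C\exp\Big(-\frac{\log T}{16m+12}\Big),
\]
where $1/\infty=0$. Thus the worst-case error is of order $T^{-1/4}$ precisely when $m$ is at least of order $\log T$.
\end{corollary}

\begin{proof}
For finite $m$ combine Theorems \ref{main} and \ref{lower}. For $m=\infty$ use Lemma \ref{general}, and Theorem \ref{lower}(iii) with $n\ge\log T$.
\end{proof}

\begin{remark}
If $\ran B$ is not closed, every $n\ge4$ is allowed in Theorem \ref{lower}(iii), so the exponent $1/4$ is again optimal.

If $\ran B$ is closed and $m(B)=\infty$, the rate $o(t^{-1/4})$ cannot be improved even for individual trajectories. Indeed, Lemma \ref{embed} then holds for infinite sequences, the $u_j^+$ being chosen one after another. Given a positive function $\varphi$ tending to zero, choose large $T_k\to\infty$ with $\varphi(T_k)\le4^{-k}$. Form the orthogonal sum, with $\HH=\ell^2$, of the instances for $T_k$ and $n\ge\log T_k$, scaled by $2^{-k}$ as in Remark \ref{normal}. The dynamics decouples, and $\|x(T_k)-x^*\|\ge C^{-1}2^k\varphi(T_k)T_k^{-1/4}$.
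\end{remark}

We close with the Proximal ADMM (see \cite{bbc}, and \cite{bcl} for a continuous version with $B=-\Id$). It arises from \eqref{map} when $A^*y$ in the first line is replaced by $A^*(y+c(b-A\hat x-Bz))$.

\begin{theorem}\label{admm}
Lemma \ref{general}, Theorems \ref{fast}, \ref{main} and \ref{lower}, and Corollary \ref{threshold} hold for the Proximal ADMM and its dynamical system. The condition $c\|A\|^2<2\sigma$ can be dropped from (H), and the constants then depend on an upper bound for $\|A\|$ instead.
\end{theorem}

\begin{proof}
The map $\Gamma$ is again Lipschitz continuous. In normalized form, the first subproblem uses the multiplier $y+r$, where $r:=-A\hat x-Bz=y'+Bz'$.

For the difference of two trajectories, the coupling terms in the proof of Lemma \ref{contraction} now add up to $-\ip{\hat y}{y'}-\ip{Bz'}{y'}-\ip{Bz'}{B\hat z}$. By \eqref{rules},
\[
(V+\|Bz\|^2)'+\|z'\|^2_{\widetilde M_2}+(1-\vartheta)\|Bz'\|^2+\|r\|^2+2\sigma\|\hat x\|^2\le0.
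\]
Choose $\mu\in(0,\frac12]$, depending on $\sigma$ and the bound for $\|A\|$, such that $\|r\|^2+2\sigma\|\hat x\|^2\ge2\mu(\|\hat x\|^2+\|Bz\|^2)$. The second identity in \eqref{rules}, applied to $x$ and to $Bz$, gives \eqref{diss} for
\[
|W|^2:=V+\mu\|x\|^2+(1-\mu)\|Bz\|^2.
\]
So Lemma \ref{contraction} holds. With $\zeta_1:=A^*(y+r)-M_1x'$ we still have $\zeta_1-\nabla h_1(x)\in\partial f(\hat x)$ and $\|\zeta_1-A^*y\|\le C\|U'\|$. Nothing else about the first subproblem is used in Sections 3 and 4.

In Theorem \ref{lower}(i), the formulas for $\hat x$ and $y_1'$ acquire the factor $T/(T+1)$. Part (ii) is unchanged. In (iii), \eqref{force} holds with $y+r$ in place of $y$. Since $\psi(0)\le\frac14$ and $\|Bz(0)\|\le CT^{-1/2}$, for large $T$ the first subproblem at $t=0$ is solved by $\hat x_2=0$ and $A\hat x=y_ne_n/(T+1)$. Hence $\|U'(0)\|\le CT^{-1/2}$, and so $\|r(t)\|\le CT^{-1/2}$ for all $t$.

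Consequently \eqref{gronwall} holds for $E:=|\ip a{y+r}-\psi|$ with $E_0=CT^{-1/2}$. As $\Delta\ge C^{-1}T^{-1/4}$, we have $E_0\le\Delta/6$ for large $T$, and the proof ends as before.
\end{proof}

\section{Conclusions and perspective}

We have shown that the benefit which Proximal AMA, Proximal ADMM and their dynamical systems draw from one strongly convex block depends on the linear operator of the other block. They have the rates of a gradient method for the residual and the function values exactly when $B$ is bounded below. Otherwise $B$ admits $m(B)$ slow oscillations, and the strongly convex block has the worst-case rate $t^{-1/4-\Theta(1/m(B))}$. The original AMA has the rate $t^{-1/2}$ for every $B$, so this loss is caused by the proximal term which makes the second step explicit.

The following questions remain open.

(i) What is the exact exponent for $1\le m(B)<\infty$? In particular, we do not know whether the rate $t^{-1/2}$ holds for $m(B)=1$.

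(ii) For finite $m(B)$ our slow instances depend on the horizon $T$. Can a single finite-dimensional problem have an asymptotic exponent smaller than $1/2$?

(iii) The recurrence argument uses that a shifted trajectory is again a trajectory. It would be useful to have a substitute for the time-dependent parameters allowed in \cite{bcw}, and for inertial systems.

\end{document}
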